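# A Near-Regular Simplex without Class Coverage: Representation Geometry of Mini-Batch Contrastive Learning under Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced contrastive objectives aim to place the class centers at the vertices of a regular simplex. The existing guarantee, for fully balanced contrastive learning (FBCL), needs every mini-batch to contain every class, which long-tailed data make impractical. We determine the optimum of the expected loss under random mini-batches. Suppose a batch contains $m$ distinct classes on average, with $m$ above an absolute constant. Then every cosine at the optimum of FBCL is within $4/m$ of its value in the regular simplex. This holds for every class distribution, every temperature $\tau\le1$ and every pair of classes, however rare, whenever the dimension admits a simplex. We compute the leading term of the deviation and show that no repulsive loss that sees only the batch improves the order $1/m$. We then prove that class complement, the standard remedy for missing classes, destroys the guarantee. On Zipf data, FBCL with class complement approaches the simplex if and only if the batch size is much larger than the inverse frequency of the rarest class. Far below that size, almost all classes can converge to one point.

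## 1 Introduction

In many recognition problems, a few classes supply most of the training data and most classes are rare. Supervised contrastive learning (SCL) (Khosla et al., 2020) is widely used on such data. With equal class sizes its optimum is a regular simplex (Graf et al., 2021), and several objectives have been designed to keep this geometry under imbalance.

Jeong et al. (2026) showed that neither SCL nor balanced contrastive learning (BCL) (Zhu et al., 2022) keeps it. They proposed *structural balancing*, which gives each class in a batch the same total weight as an anchor. The resulting loss, FBCL, is minimized by the regular simplex on a batch that contains all $K$ classes. They left partial class coverage open.

Partial coverage is the usual situation. A batch of 256 images from ImageNet-LT misses at least 744 of the 1,000 classes, and two rare classes hardly ever meet. Implementations respond with *class complement*, which adds a center of every class to the contrast set. One would expect the simplex to require either this device or batches large enough to cover the tail.

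We prove that neither is required, and that class complement works against the simplex. The reason lies in how strongly two classes repel each other on average. Let $q_y$ be the probability that class $y$ occurs in a batch. Without class complement, the repulsion between $y$ and $k$ is roughly the *product* $q_yq_k$. Forces of product form cancel as soon as one weighted mean of the centers is zero, which takes only a small displacement. With class complement, the repulsion is a *sum* of one term for $y$ and one for $k$, and no such cancellation is available.

Our contributions are the following.

- We determine the optimum of mini-batch FBCL, to leading order, for an arbitrary class distribution. It has rank $K-1$ and is within $4/m$ of the regular simplex, with no dependence on $K$ or on the imbalance ratio (Theorem 1).
- We show that the order $1/m$ is optimal among repulsive losses that see only the batch, and that these losses attain the exact simplex for almost no class distribution (Theorem 2).
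- We bound the distortion caused by class complement (Theorem 3) and find the batch size at which it disappears on Zipf data (Corollary 1).

## 2 Related Work

**Contrastive learning under long-tailed distributions.** Cui et al. (2021) and Zhu et al. (2022) add class centers to the contrast set. Roh et al. (2026) observe that the influence of these centers varies with the composition of the batch. Minority collapse, the merging of rare classes, was identified by Fang et al. (2021). Behnia and Thrampoulidis (2024), Nguyen et al. (2026) and Vock et al. (2026) prove class collapse and uniqueness of the optimal Gram matrix under imbalance. Nguyen et al. also prove minority collapse for one dominant class and equally rare remaining classes. We use the convex reduction of these works, and our contribution is to locate the solution for a general distribution.

A symmetric geometry can also be imposed. Nonnegative features give an orthogonal frame under any imbalance (Kini et al., 2024), and fixed prototypes steer features toward a chosen geometry (Gill et al., 2023). Here features range over the whole sphere and no target is supplied.

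**Geometry under mini-batches.** Graf et al. (2021) sum the SCL loss over all batches of a balanced dataset. Cho et al. (2023) and Koromilas et al. (2024) study mini-batch optima of self-supervised losses. The simplex guarantees in these works treat all classes or instances symmetrically, which long-tailed sampling does not. The closest work is Jeong et al. (2026), whose criterion decides whether the simplex is exactly stationary on a batch containing all classes. To our knowledge, no earlier result bounds the distance to the simplex under partial coverage uniformly over class distributions.

## 3 Preliminaries

There are $K\ge3$ classes with prior $\pi=(\pi_1,\dots,\pi_K)$, where every $\pi_y>0$. Each class has finitely many examples, and each example has two views. Every view has a free feature in $\mathbb S^{h-1}$, and $Z$ denotes all the features. As in Jeong et al. (2026), we assume $h\ge K-1$. The *center* $\bar z_y$ is the mean feature of class $y$. We call $Z$ *collapsed* if every feature equals its class center. The temperature is $\tau\in(0,1]$, and $\beta=1/\tau$.

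A batch consists of $n\ge3$ independent draws. Each draw picks a label from $\pi$, then a uniform example with that label, and contributes both views. Let $n_y$ be the number of draws with label $y$, let $\mathcal B_y$ index their views, and let $S=\{y:n_y\ge1\}$. Put

$$q_y=\Pr(y\in S)=1-(1-\pi_y)^n,\qquad m=\mathbb E|S|=\sum_yq_y,\qquad \mu=\frac{\max_yq_y}{m}.$$

Thus $m\le n$ and $1/K\le\mu\le1/m$.

**Definition 1 (Anchor-wise loss).** Let $i$ be an anchor of class $y$. The list $A_k$ contains the features of $\mathcal B_k\setminus\{i\}$. With *class complement*, it also contains $\bar z_k$. The loss of the anchor is

$$\ell^{(i)}=-\frac{\beta}{|A_y|}\sum_{z\in A_y}z_i\cdot z+\log\sum_{k:A_k\ne\emptyset}\frac1{|A_k|}\sum_{z\in A_k}e^{\beta z_i\cdot z}.$$

**Definition 2 (Expected mini-batch objectives).** With or without class complement,

$$\mathcal L_{\rm FBCL}(Z)=\mathbb E\Big[\frac1{|S|}\sum_{y\in S}\frac1{|\mathcal B_y|}\sum_{i\in\mathcal B_y}\ell^{(i)}\Big],\qquad \mathcal L_{\rm BCL}(Z)=\mathbb E\Big[\frac1{2n}\sum_i\ell^{(i)}\Big].$$

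We call the versions without class complement *in-batch*. In-batch FBCL is the loss analyzed by Jeong et al., applied to the classes that happen to be present. Their experiments use class complement. Learned centers are discussed in Section 5.

Let $\mathcal E$ be the set of positive semidefinite $K\times K$ matrices with unit diagonal.

**Definition 3 (Distortion).** For $G\in\mathcal E$, let $\Delta(G)=\max_{y\ne k}\big|G_{yk}+\frac1{K-1}\big|$.

The distortion vanishes exactly at the regular simplex. It exceeds $1$ if two classes coincide.

## 4 Representation Geometry under Mini-Batch Sampling

Section 4.1 reduces each objective to a convex problem. Section 4.2 solves it for in-batch FBCL, and Section 4.3 shows that the resulting rate is optimal. Section 4.4 treats class complement. Proofs are in Appendix B.

### 4.1 Reduction to the class level

For $y\ne k$ and a set $T\ni y$, write

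$$x_{yk}=e^{\beta(G_{yk}-1)},\qquad \Gamma_y(T)=1+\sum_{l\in T\setminus\{y\}}x_{yl}.$$

The class-level objectives for in-batch FBCL and for class complement are

$$F_{\rm in}(G)=\mathbb E\Big[\frac1{|S|}\sum_{y\in S}\log\Gamma_y(S)\Big],\qquad F_{\rm cc}(G)=\sum_{y=1}^Ka_y\log\Gamma_y([K]).$$

The *anchor weights* are $a_y=\mathbb E[\mathbf 1\{y\in S\}/|S|]$ for FBCL and $a_y=\pi_y$ for BCL. They sum to one.

**Proposition 1.** The functions $F_{\rm in}$ and $F_{\rm cc}$ have unique minimizers $G^{\rm in}$ and $G^{\rm cc}$ on $\mathcal E$. A configuration minimizes the corresponding objective of Definition 2 if and only if it is collapsed and its centers have that Gram matrix.

### 4.2 Structural balancing without class coverage

Let $p^*$ be the unique probability vector satisfying

$$p^*_y\,e^{p^*_y/\tau}\ \propto\ q_y .$$

Let $\theta_y=\Pr(n_y\ge2\mid n_y\ge1)$, $\bar\theta=\sum_yp^*_y\theta_y$ and $\delta=(\log m)/\sqrt m$. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $K$, $n$, $\pi$ or $\tau$.

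**Theorem 1.** There is an absolute constant $m_0$ such that the following hold whenever $m\ge m_0$.

1. $\Delta(G^{\rm in})\le4\mu\le4/m$.
2. $G^{\rm in}$ has rank $K-1$, and $c^\top G^{\rm in}c\ge(1-O(\delta))\|c\|^2$ for all $c\perp\mathbf 1$.
3. For all $y\ne k$,
$$G^{\rm in}_{yk}=\|p^*\|^2-p^*_y-p^*_k+\frac\tau n(\theta_y-\bar\theta)(\theta_k-\bar\theta)+O(\delta\mu).\tag{1}$$

Part 1 covers pairs of classes that share a batch with arbitrarily small probability. Part 2 implies that each center is at distance at least $1-O(\delta)$ from the affine hull of all the others. In a regular simplex this distance is $K/(K-1)$.

A direct perturbation argument meets two obstacles. First, a rare pair has arbitrarily small weight in the loss, so comparing loss values does not control its cosine. Second, $K$ can be arbitrarily larger than $m$, so errors of order $1/m$ in each entry can destroy positive semidefiniteness.

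We therefore factor the gradient of $F_{\rm in}$ into a product over the two classes and a correction. The logarithm of the correction consists of a rank-one term with a favorable sign and a remainder with small *row sums* (Lemma 3). A fixed-point argument then gives an exact certificate of optimality.

### 4.3 Limits of losses that see only the batch

Consider a class-level loss $\ell(Y;G)$, where $Y\in[K]^n$ lists the labels of the batch. We call it *batch-local and repulsive* if it does not depend on $\pi$, depends on $G$ only through the entries $G_{yk}$ with distinct $y,k\in S$, and has a continuous, strictly positive derivative in each of these entries. In-batch SCL, BCL and FBCL are examples. So is any variant with positive weights computed from the counts in the batch.

**Theorem 2.** Let $\ell$ be batch-local and repulsive, and let $F_\pi(G)=\mathbb E\,\ell(Y;G)$.

1. The priors for which the regular simplex minimizes $F_\pi$ on $\mathcal E$ form a set of Lebesgue measure zero.
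2. For every integer $2\le r\le\min(n,K/2)$, there is a prior with $0.6r\le m\le r$ for which every minimizer satisfies $\Delta\ge0.3/m$.

Thus in-batch FBCL has optimal worst-case distortion in this family, up to a constant factor.

### 4.4 Analysis of class complement

With class complement, every class is a negative in every batch, but it is an anchor only when sampled. For FBCL with $m\ge m_0$, we show that

$$a_y=\big(1+O(m^{-1/2})\big)\,q_y/m.\tag{2}$$

Since $q_y\approx n\pi_y$ when $n\pi_y$ is small, the imbalance among rare classes passes unchanged into the anchor weights.

**Theorem 3.** Let $a$ be any positive probability vector, and let $G=G^{\rm cc}$.

1. Suppose two classes have weight $a_+$ and two others have weight $a_+/r$, where $r>1$. Put $D=\tau\log\frac{(r+1)^2}{4r}$. Then $\Delta(G)\ge\min\{1,D/4\}$. If $D\ge4$, the two classes in one of these pairs coincide.
2. For $H\subseteq[K]$, let $P=a(H)\frac{|H|}K+(1-a(H))\big(1-\frac{|H|}K\big)$, where $a(H)=\sum_{y\in H}a_y$. For every $t\in[0,1]$, the mean cosine between an anchor and a negative satisfies
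$$\bar c:=\sum_y\frac{a_y}{K-1}\sum_{k\ne y}G_{yk}\ \le\ \tau\log\big(Pe^{\beta t}+(1-P)e^{-\beta t}\big).$$
3. Let $\lambda=\log(\max_ya_y/\min_ya_y)$. If $\lambda\le1/200$ and $K$ exceeds an absolute constant, then $\Delta(G)=O(\tau\lambda^2+1/K)$.

By part 1 and (2), sufficiently rare classes force an exact merger, however large $m$ is. Theorem 1 excludes this for the same data and batch size once class complement is removed. On Zipf data the comparison is sharp.

**Corollary 1.** Fix $\alpha>0$ and $\tau\in(0,1]$, and let $\pi_y\propto y^{-\alpha}$. Let $K\to\infty$ and $n=n(K)\to\infty$.

1. For in-batch FBCL, $\Delta\to0$, however slowly $n$ grows.
2. For FBCL with class complement, $\Delta\to0$ if and only if $n\pi_K\to\infty$.
3. For FBCL with class complement, if $\alpha\ge1$ and $n\pi_K\to0$, there are unit vectors $\zeta_K$ with $\frac1K\sum_k\|\bar z_k-\zeta_K\|^2\to0$ at the optimum.
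4. For BCL with class complement, $\liminf\Delta>0$ for every choice of $n(K)$. The conclusion of part 3 holds whenever $\alpha\ge1$.

**Remark.** Structural balancing is essential to Theorem 1. Fix $K$ and $\pi$ and let $n\to\infty$, so that $m\to K$. The class-level objective of in-batch BCL converges uniformly to $F_{\rm cc}$ with $a=\pi$. By Theorem 3, its distortion can therefore approach $1$ or more. Up to an additive constant, the class-level objective of SCL converges to $\sum_y\pi_y\log(\pi_y+\sum_{k\ne y}\pi_kx_{yk})$. The minimizer of this function has $G_{12}\to-1$ as $\pi\to(\frac12,\frac12,0,\dots,0)$. Hence neither loss has a distortion bound that vanishes with $m$ uniformly in $\pi$.

## 5 Discussion

The results distinguish two ways to obtain a balanced optimum. The first is to use only the classes in the batch, both as anchors and as negatives. This needs no knowledge of the prior and costs $O(1/m)$ in distortion. The second is to keep class complement and equalize the expected anchor weights, for example by replacing $1/|S|$ with $1/(Kq_y)$. Then $F_{\rm cc}$ becomes the full-coverage objective of Jeong et al., whose optimum is the exact simplex. The price is a weight that grows without bound as a class becomes rare.

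Implementations often learn the complement vectors. Part 2 of Theorem 3 still holds when they are free unit vectors, as explained in Appendix B.6. We prove parts 1 and 3 only for class means.

Our theorems concern global minimizers with unconstrained features and $h\ge K-1$. They do not address training speed or test accuracy, where class complement may have benefits. We have not optimized $m_0$, so we do not claim that the constant in Theorem 1 applies at any particular practical batch size.

## 6 Conclusion

Structural balancing yields a near-regular simplex without class coverage. The error is controlled by the number of distinct classes in a batch and is optimal in order. With class complement, the frequency of the rarest class controls the required batch size instead.

## Appendix A. Preliminaries for the Proofs

The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|N\|_{\max}=\max_{y,k}|N_{yk}|$ and $\|N\|_{\rm row}=\max_y\sum_k|N_{yk}|$. For symmetric $N$, the latter bounds the operator norm. The symbol $\partial_{yk}$ denotes differentiation in the common value $G_{yk}=G_{ky}$. We use two standard facts.

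**(F1) Optimality conditions.** Let $F$ be a continuously differentiable function of the off-diagonal entries. If $G$ minimizes $F$ on $\mathcal E$, there is $\Omega\succeq0$ with $\Omega G=0$ and $\Omega_{yk}=\partial_{yk}F(G)$ for $y\ne k$. For convex $F$, the converse holds. These are the KKT conditions, and the identity matrix is strictly feasible.

**(F2) Occupancy.** Let $X$ be the number of distinct labels among independent draws, and let $\nu=\mathbb EX\ge1$. Then $X$ is a sum of negatively associated indicators, so $\Pr(|X-\nu|\ge s\nu)\le2e^{-s^2\nu/(2+s)}$ (Dubhashi and Ranjan, 1998). Consequently, for each fixed $j$,
$$\mathbb E|X-\nu|^j=O(\nu^{j/2}),\qquad \mathbb E\big(\nu/(X+1)\big)^j=O(1).$$

We also use $\theta_y\le q_y$, which follows by conditioning on the first occurrence of $y$.

## Appendix B. Theoretical Framework and Proofs

### B.1 Proof of Proposition 1

The argument follows Graf et al. (2021), Nguyen et al. (2026) and Jeong et al. (2026). Let $\hat z_k$ be the mean of $A_k$. Jensen's inequality within each list gives

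$$\ell^{(i)}\ge\log\Big(1+\sum_{k}e^{\beta(z_i\cdot\hat z_k-z_i\cdot\hat z_y)}\Big)\ge\log\Big(1+\sum_{k}e^{\beta(z_i\cdot\hat z_k-1)}\Big),\tag{3}$$

where the sums run over $k\ne y$ with $A_k\ne\emptyset$.

Condition on the labels and choose $i$ uniformly in $\mathcal B_y$. For $k\ne y$, the vectors $z_i$ and $\hat z_k$ are independent, with means $\bar z_y$ and $\bar z_k$. Jensen's inequality now gives $\mathcal L(Z)\ge F(G(Z))$. Here $G(Z)\in\mathcal E$ is the Gram matrix of the centers with its diagonal raised to one.

Equality holds for collapsed $Z$. Conversely, equality in (3) forces $z_i\cdot\hat z_y=1$ whenever a negative is present. Since $n\ge3$, any two examples of a class occur together with another class with positive probability. So equality forces collapse.

The function $(s_k)\mapsto\log(1+\sum_ke^{s_k})$ is strictly convex, and every pair of classes occurs with positive probability. Thus $F$ has a unique minimizer on $\mathcal E$. This minimizer is singular, since otherwise an off-diagonal entry could be decreased, lowering $F$. It is therefore the Gram matrix of unit vectors in $\mathbb R^{K-1}$, and the lower bound is attained. ∎

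### B.2 Pairwise energies close to product form

**Lemma 1.** Let $\omega\in(0,\infty)^K$ satisfy $\mu_\omega:=\max_y\omega_y/\sum_y\omega_y\le1/100$. Let $N$ be symmetric, with $\|N\|_{\max}\le\tau/100$ and $c^\top Nc\ge-\frac14\|c\|^2$ for all $c\perp\mathbf 1$. Then the unique minimizer on $\mathcal E$ of

$$J(G)=\sum_{y<k}\omega_y\omega_k\,e^{\beta(G_{yk}-N_{yk})}$$

has rank $K-1$. It has the form

$$G_{yk}=N_{yk}+\rho_y\mathbf 1\{y=k\}-t_y-t_k+g,\qquad t=(\operatorname{diag}\rho+N)p,\qquad g=p\cdot t,\tag{4}$$

where $p$ is a probability vector with $p_y\propto\omega_ye^{-\beta t_y}$. Moreover,

$$p_y\le5\mu_\omega,\qquad |t_y|,|g|\le10\mu_\omega+\|N\|_{\max},\qquad|\rho_y-1|\le30\mu_\omega+4\|N\|_{\max},\tag{5}$$

and $(G,t,g)$ depends continuously on $(\omega,N)$.

*Proof.* Consider pairs $(p,\rho)$ in which $p$ is a probability vector with entries at most $5\mu_\omega$ and $\rho\in[\frac12,2]^K$. They form a nonempty compact convex set. Given such a pair, define $t$ and $g$ by (4), and put

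$$\rho'_y=1-N_{yy}+2t_y-g.$$

Then $t$, $g$ and $\rho'$ satisfy the bounds in (5), so $\rho'\in[\frac12,2]^K$.

Let $\tilde\omega_y=\omega_ye^{-\beta(Np)_y}$. Define the probability vector $p'$ by $p'_ye^{\beta\rho_yp'_y}\propto\tilde\omega_y$. By monotonicity, $p'$ exists, is unique and is continuous in $(p,\rho)$. If $j$ maximizes $\rho_jp'_j$, then $p'_y/\tilde\omega_y\ge p'_j/\tilde\omega_j$ for all $y$. Summing gives
$$p'_j\le\tilde\omega_j\Big/\sum_y\tilde\omega_y\le e^{0.02}\mu_\omega.$$
Hence $p'_y\le4p'_j\le5\mu_\omega$ for every $y$.

By Brouwer's theorem, $(p,\rho)\mapsto(p',\rho')$ has a fixed point. At this point, the matrix (4) has unit diagonal and $p_y\propto\omega_ye^{-\beta t_y}$. With $\Pi=I-p\mathbf 1^\top$, we have

$$G=\Pi^\top(\operatorname{diag}\rho+N)\,\Pi.\tag{6}$$

The map $\Pi$ projects onto $\mathbf 1^\perp$ along $p$, and the middle factor is positive definite on $\mathbf 1^\perp$. So $G\in\mathcal E$, and its kernel is spanned by $p$. Also,
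$$\partial_{yk}J(G)=\beta e^{\beta g}\,\omega_ye^{-\beta t_y}\,\omega_ke^{-\beta t_k}$$
is a fixed positive multiple of $p_yp_k$. Thus (F1) holds with $\Omega\propto pp^\top$.

Strict convexity makes the minimizer unique and continuous in $(\omega,N)$. Its normalized null vector $p$ is then continuous. The numbers $r_y=g/2-t_y$ are determined linearly by $r_y+r_k=G_{yk}-N_{yk}$ for $y\ne k$, and $g=-2p\cdot r$. So $t$ and $g$ are continuous too. ∎

### B.3 Factorization of the mini-batch gradient

Throughout this subsection, $m\ge m_0$ with $m_0$ sufficiently large.

Add two reference classes $\circ$ and $\bullet$ of prior zero. Let $\mathcal C$ consist of the symmetric off-diagonal arrays $G$ on $[K]\cup\{\circ,\bullet\}$ such that $G_{y\circ}=G_{y\bullet}$ for $y\in[K]$, every entry has absolute value at most $100\mu$, and

$$\sum_{k\in[K]\setminus\{y\}}|G_{yk}-G_{y\circ}|\le100\qquad\text{for all }y\in[K]\cup\{\bullet\}.\tag{7}$$

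This set is nonempty, compact and convex. The formulas for $x_{yk}$, $\Gamma_y$ and $F_{\rm in}$ make sense on it, without any semidefiniteness assumption.

Put $\Lambda=1+me^{-\beta}$. For distinct indices $y,k$ and $T\subseteq[K]$, define

$$\varphi_{yk}(T)=\frac{m\Lambda}{2|T'|}\Big(\frac1{\Gamma_y(T')}+\frac1{\Gamma_k(T')}\Big),\qquad T'=T\cup\{y,k\}.$$

Let $Q_y=1-(1-\pi_y)^{n-1}=(1+O(1/n))q_y$. For a pair $(y,k)$, let $u$ have density $(n-1)(1-u)^{n-2}/Q_y$ on $[0,\pi_y]$. Let $v$ be independent of $u$, with the corresponding density for $k$. For a reference class, the variable is zero. Write $U=u/(1-u)$ and $V=v/(1-v)$.

Under $\mathbb E_{u,v}$, let $T$ be the set of labels in $n-2$ independent draws from $(\pi-ue_y-ve_k)/(1-u-v)$. Define

$$M_{yk}=M_{ky}=\mathbb E\big[(1-UV)^{n-2}\,\mathbb E_{u,v}\varphi_{yk}(T)\big].$$

**Lemma 2.** For distinct $y,k\in[K]$, we have $\partial_{yk}F_{\rm in}(G)=c_*Q_yQ_kM_{yk}e^{\beta G_{yk}}$, where $c_*>0$ does not depend on the pair.

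*Proof.* Differentiation gives
$$\partial_{yk}F_{\rm in}=\frac{2\beta x_{yk}}{m\Lambda}\,\mathbb E[\mathbf 1\{y,k\in S\}\varphi_{yk}(S)].$$
Consider the homogeneous polynomials
$$P_j(w)=\sum_{l_1,\dots,l_j}w_{l_1}\cdots w_{l_j}\,\varphi_{yk}(\{l_1,\dots,l_j\}).$$
Since $\varphi_{yk}$ ignores the presence of $y$ and $k$, we have $\partial_{w_y}\partial_{w_k}P_n=n(n-1)P_{n-2}$. Inclusion–exclusion and the fundamental theorem of calculus give

$$\mathbb E[\mathbf 1\{y,k\in S\}\varphi_{yk}(S)]=n(n-1)\int_0^{\pi_y}\!\!\int_0^{\pi_k}(1-u-v)^{n-2}\,\mathbb E_{u,v}\varphi_{yk}(T)\,dv\,du.$$

Now use $1-u-v=(1-u)(1-v)(1-UV)$. ∎

**Lemma 3.** For $G\in\mathcal C$, let $\xi_y=\log(M_{y\circ}/M_{\bullet\circ})$. Define the symmetric $K\times K$ matrix $\eta$, with zero diagonal, by

$$\log M_{yk}=\log M_{\bullet\circ}+\xi_y+\xi_k-\frac{\theta_y\theta_k}n+\eta_{yk}\qquad(y\ne k).$$

Then $\xi_y=O(\delta)$, $\|\eta\|_{\max}=O(\delta\mu)$ and $\|\eta\|_{\rm row}=O(\delta)$.

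*Proof.* Fix $y\in[K]\cup\{\bullet\}$ and $k\in[K]\setminus\{y\}$, and set $\theta_\bullet=0$. Define

$$d_k=\frac{q_k}m+\frac1m\sum_{l\in[K]\setminus\{k\}}q_l|G_{lk}-G_{l\circ}|,\qquad D_{yk}=d_k+|G_{yk}-G_{y\circ}|.$$

The definition of $\mathcal C$ gives $D_{yk}=O(\mu)$ and $\sum_{k\ne y}D_{yk}=O(1)$. We will prove

$$M_{y\circ}=1+O(m^{-1/2}),\qquad M_{yk}-M_{y\circ}=\chi_k-\frac{\theta_y\theta_k}n+O(\delta D_{yk}),\tag{8}$$

where $\chi_k=O(d_k\log m)$ does not depend on $y$.

This suffices. Indeed, $\theta_y\theta_k/n\le d_k$ and $\mu\log^2m=O(\delta)$, so (8) implies
$$\log(M_{yk}/M_{y\circ})=\chi_k-\theta_y\theta_k/n+O(\delta D_{yk}).$$
Since $M_{\bullet k}=M_{k\circ}$, the case $y=\bullet$ reads $\xi_k=\chi_k+O(\delta D_{\bullet k})=O(\delta)$. Subtracting it gives $\eta_{yk}=O(\delta(D_{yk}+D_{\bullet k}))$, which yields both bounds on $\eta$.

*Step 1: Estimates for a fixed set of labels.* For $|r|,|r'|\le100/m$,

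$$|e^{\beta(r-1)}-e^{\beta(r'-1)}|\le\beta e^{-\beta(1-100/m)}|r-r'|\le C\Lambda\frac{\log m}m|r-r'|.\tag{9}$$

If $\beta\le4\log m$, the last step uses $e^{100\beta/m}\le2$ and $e^{-\beta}\le\Lambda/m$. Otherwise it uses $\beta e^{-\beta/2}\le2e^{-\beta/4}\le2/m$.

In particular, every $x_{jl}$ equals $e^{-\beta}+O(\Lambda m^{-2}\log m)$. The same two cases show that $\Gamma_j(T')\ge\frac\Lambda2\min(1,|T'|/m)$ for $j\in T'$. In the first case $x_{jl}\ge e^{-\beta}/2$, and in the second $\Lambda\le2$.

For $s=|T|$, put

$$e_s=\frac1{\sqrt m}+\frac{|s-m|}m,\qquad w_s=1+\frac sm+\frac m{s+1},\qquad\varepsilon=e_sw_s^4.$$

Suppose $T'$ is nonempty and its size differs from $s$ by at most two. Then each of $m/|T'|$ and $\Lambda/\Gamma_j(T')$ is both $O(w_s)$ and $1+O(e_sw_s^2)$. A product of at most three such factors is therefore $1+O(\varepsilon)$. In particular, $\varphi_{yk}(T)$ and $\varphi_{y\circ}(T)$ are $1+O(\varepsilon)$.

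Let $\kappa=1+me^{-\beta}/\Lambda\in[1,2]$. Apply the identity

$$\frac1{s'\Gamma}-\frac1{(s'+1)(\Gamma+x)}=\frac1{s'(s'+1)\Gamma}+\frac x{(s'+1)\Gamma(\Gamma+x)}$$

to both summands of $\varphi_{yk}$. For $l\in T\setminus\{y,k\}$, it gives

$$\varphi_{yk}(T\setminus\{l\})-\varphi_{yk}(T)=\frac{\kappa+O(\varepsilon)}m.\tag{10}$$

The same holds for $\varphi_{y\circ}$ and $l\in T\setminus\{y\}$.

Next compare $\varphi_{yk}(T)$ with $\varphi_{y\circ}(T\setminus\{k\})$. Their sets $T'$ have equal size, so only the denominators $\Gamma$ change. Use $1/\Gamma-1/\Gamma'=(\Gamma'-\Gamma)/(\Gamma\Gamma')$ and (9), and then restore $k$ by (10). This yields

$$\begin{aligned}\varphi_{yk}(T)-\varphi_{y\circ}(T)={}&\mathbf 1\{k\in T\}\frac{\kappa+O(\varepsilon)}m+(1+O(\varepsilon))\sum_{l\in T\setminus\{y,k\}}\frac{x_{l\circ}-x_{lk}}{2\Lambda}\\&+O\Big((1+\varepsilon)\frac{\log m}m|G_{yk}-G_{y\circ}|\Big).\end{aligned}\tag{11}$$

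*Step 2: Estimates for $u$ and $v$.* For each fixed $j\ge1$, we have $\mathbb E(nV)^j=O(q_k)$. If $n\pi_k\le1$, this follows from $nV\le2n\pi_k\le4q_k$. Otherwise $q_k\ge Q_k\ge1/2$, and
$$n^{j+1}\int_0^1v^j(1-v)^{n-2-j}\,dv=O(1).$$
Only boundedly many values of $j$ are used below, and $n\ge m_0$. The same bounds hold for $U$, with $q_y$ in place of $q_k$. With $W=(1+nU+nV)^2$, independence gives

$$\mathbb EW^C=O(1),\qquad\mathbb E[nV\,W^C]=O(q_k).\tag{12}$$

Integration by parts gives $n\mathbb Ev=\Pr(n_k\ge2)/Q_k$. Since $0\le V-v\le V^2$,

$$\mathbb E[nV]=\theta_k+O(q_k/n),\qquad\mathbb E[nU]=\theta_y+O(q_y/n).\tag{13}$$

Let $\sigma=1/(1-u-v)$. From $m\le2+n(1-\pi_y-\pi_k)$ we get $\sigma\le n$. Treating $u+v\le\frac12$ and $u+v>\frac12$ separately shows that $\sigma\le2(1+n(u+v))$. Hence $n(\sigma-1)\le2W$.

*Step 3: Estimates for $T$ given $(u,v)$.* Let $l\in[K]\setminus\{y,k\}$, or let $l=k$ if $v=0$. Each draw equals $l$ with probability $\sigma\pi_l$. The function $1-(1-r)^j$ is concave in $r$ and in $j$ separately, so

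$$(1-2/n)q_l\le\Pr\nolimits_{u,v}(l\in T)\le\sigma q_l.\tag{14}$$

Thus $m-4\le\mathbb E_{u,v}|T|\le m+O(W)$. We claim that

$$\mathbb E_{u,v}[(1+|T|/m)\varepsilon]=O(W^Cm^{-1/2}),\qquad\mathbb E_{u,v}[\mathbf 1\{l\in T\}\varepsilon]=O(q_lW^Cm^{-1/2}).\tag{15}$$

The first bound follows from (F2) and the Cauchy–Schwarz inequality. For the second, drop the indicator if $n\pi_l\ge1$. Otherwise, take a union bound over the draw that equals $l$. The probabilities sum to at most $n\sigma\pi_l\le2\sigma q_l$. Resetting one draw changes $|T|$ by at most one, and so changes $\varepsilon$ by a bounded factor. The first bound then gives the second.

Let $m_1\le m$ be the expected number of labels that occur exactly once in $n-2$ draws from $\pi$. Let $T_1$ be the set of labels outside $\{y,k\}$ that occur exactly once in the draws defining $T$. The two label distributions differ by at most $\sigma-1$ in total variation. Changing one draw changes the number of such labels by at most two. A coupling therefore gives

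$$\mathbb E_{u,v}|T_1|=m_1+O(W).\tag{16}$$

*Step 4: Proof of (8).* The first claim follows from $\varphi_{y\circ}=1+O(\varepsilon)$, (15) and (12). For the second, let $\Phi(u,v)=\mathbb E_{u,v}\varphi_{yk}(T)$, which equals $1+O(W^Cm^{-1/2})$. Then $M_{yk}-M_{y\circ}=I_1+I_2+I_3$, where

$$\begin{aligned}I_1&=\mathbb E\big[((1-UV)^{n-2}-1)\Phi(u,v)\big],\\ I_2&=\mathbb E[\Phi(u,v)-\Phi(u,0)],\\ I_3&=\mathbb E\,\mathbb E_{u,0}[\varphi_{yk}(T)-\varphi_{y\circ}(T)].\end{aligned}$$

Since $0\le UV\le1$, we have $(1-UV)^{n-2}-1=-nUV+O(UV+n^2U^2V^2)$. By (12) and (13),

$$I_1=-\frac{\theta_y\theta_k}n+O\Big(\frac{q_k}{n\sqrt m}\Big).$$

For $I_2$, regard draws of $y$ and $k$ as blank. Every other label $l$ has probability $\sigma\pi_l$, and $\partial_v\log\sigma=\sigma$. Differentiate the law of each draw in turn. Deleting a draw affects $\varphi_{yk}$ only if its label lies in $T_1$. By (10), (15) and (16),

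$$\partial_v\Phi=\sigma\,\mathbb E_{u,v}\sum_{l\in T_1}\big[\varphi_{yk}(T)-\varphi_{yk}(T\setminus\{l\})\big]=-\frac{\kappa m_1}m+O(W^Cm^{-1/2}).$$

As $W$ increases with $v$, integration and (12) give

$$I_2=-\frac{\kappa m_1}m\mathbb Ev+O\Big(\frac{q_k}{n\sqrt m}\Big).$$

For $I_3$, take expectations in (11), using (14), (15) and (12). By (9),
$$\sum_{l\in[K]\setminus\{k\}}q_l\,|x_{l\circ}-x_{lk}|/\Lambda=O(d_k\log m).$$
If $y\in[K]$, adding the term $l=y$ to the sum in (11) costs only $O(m^{-1}\log m\,|G_{yk}-G_{y\circ}|)$. Hence

$$I_3=\frac{\kappa q_k}m+\sum_{l\in[K]\setminus\{k\}}q_l\frac{x_{l\circ}-x_{lk}}{2\Lambda}+O(\delta D_{yk}).$$

Let $\chi_k$ be the sum of the main terms of $I_2$ and $I_3$. It is $O(d_k\log m)$ and does not depend on $y$. Since $n\ge m$, all error terms are $O(\delta D_{yk})$. This proves (8). ∎

### B.4 Proof of Theorem 1

*Stage 1: Locating the minimizer.* For $G\in\mathcal C$, put

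$$\omega_y=Q_ye^{\xi_y},\qquad N=\tau\Big(\frac{\theta\theta^\top}n-\eta\Big).$$

Both are continuous in $G$. By Lemmas 2 and 3, the gradient of $F_{\rm in}$ at $G$ is a positive multiple of the gradient at $G$ of the energy $J$ with these $\omega$ and $N$.

Lemma 3, together with $\theta_y\le q_y$ and $m\le n$, gives for large $m_0$

$$\omega_y=(1+O(\delta))q_y,\quad\mu_\omega\le2\mu,\quad\|N\|_{\max}\le2\tau\mu,\quad\|N\|_{\rm row}\le2,\quad N\succeq-O(\delta)I.$$

So Lemma 1 applies. Extend its vector $t$ and the matrix $N$ by zero to the reference classes. For all distinct indices, define
$$G'_{yk}=N_{yk}-t_y-t_k+g.$$
By (5), $|G'_{yk}|\le68\mu$. Also $\|t\|_1\le2+\|N\|_{\rm row}\le4$, so
$$\sum_{k\in[K]\setminus\{y\}}|G'_{yk}-G'_{y\circ}|\le\|N\|_{\rm row}+\|t\|_1\le6.$$

Thus $G\mapsto G'$ is a continuous map of $\mathcal C$ into itself, and it has a fixed point. Restrict this fixed point to $[K]$ and give it unit diagonal. The result lies in $\mathcal E$ and minimizes its own energy $J$. It therefore satisfies (F1) for $F_{\rm in}$, so it equals $G^{\rm in}$.

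Lemma 1 gives rank $K-1$. For $c\perp\mathbf 1$, equation (6) gives
$$c^\top G^{\rm in}c=c^\top(\operatorname{diag}\rho+N)c\ge(1-O(\delta))\|c\|^2.$$
This proves part 2.

*Stage 2: The expansion.* By (5), $p_y=O(\mu)$ and $\rho_y=1+O(\mu)$. Therefore

$$t_y=p_y+\frac\tau n\theta_y(p\cdot\theta)+O(\delta\mu),\qquad g=\|p\|^2+\frac\tau n(p\cdot\theta)^2+O(\delta\mu).$$

Substitution in (4) gives (1) with $p$ in place of $p^*$. It remains to show that

$$\|p-p^*\|_1=O(\delta),\qquad\|p-p^*\|_\infty=O(\delta\mu).\tag{17}$$

Let $\psi(r)=\log r+\beta r$, and set $p_y(b)=\psi^{-1}(\log q_y+b)$ for $b\in\mathbb R$. Then $p^*$ is the member of this family whose entries sum to one. From $p_y\propto\omega_ye^{-\beta t_y}$ and $\beta\|N\|_{\max}\le2\mu$, there is a number $b_0$ with
$$|\psi(p_y)-\log q_y-b_0|\le C\delta(1+\beta p_y)\quad\text{for all }y.$$
Since $\psi(sp_y)-\psi(p_y)=\log s+\beta p_y(s-1)$, it follows that $p_y(b_0)=(1+O(\delta))p_y$. Every coordinate of $p(b)$ increases with $b$, so
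$$\|p(b_0)-p^*\|_1=\Big|\sum_yp_y(b_0)-1\Big|=O(\delta).$$

Suppose positive numbers $f_y$ are nondecreasing in $q_y$, while $f_y/q_y$ is nonincreasing in $q_y$. Then $\max_yf_y\le\mu\sum_yf_y$. This applies to $f_y=p_y(b)$, because $p_y(b)/q_y=e^{b-\beta p_y(b)}$. It also applies to the derivative $f_y=p_y(b)/(1+\beta p_y(b))$. Integrating the latter bound in $b$ gives $\|p(b_0)-p^*\|_\infty=O(\delta\mu)$. This proves (17) and part 3.

Finally, the bound for $f_y=p^*_y$ gives $p^*_y\le\mu$, and so $\|p^*\|^2\le\mu$. The term involving $\theta$ in (1) has absolute value at most $\mu$, and $1/(K-1)\le(1+O(1/m))\mu$. Hence $\Delta(G^{\rm in})\le(3+O(\delta))\mu\le4\mu$. ∎

### B.5 Proof of Theorem 2

*Part 1.* The kernel of the simplex Gram matrix is spanned by $\mathbf 1$. If the simplex is optimal, (F1) forces $\Omega\propto\mathbf 1\mathbf 1^\top$. Thus $\partial_{12}F_\pi=\partial_{13}F_\pi$ at the simplex, as in the stationarity test of Jeong et al. The difference of these derivatives is a polynomial in $\pi$. It is strictly positive at $(\frac12,\frac12,0,\dots,0)$, so its zeros have measure zero among priors.

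*Part 2.* Let $\pi^0$ be uniform on $[r]$. Then $F_{\pi^0}$ depends only on the leading $r\times r$ block and is strictly increasing in each of its off-diagonal entries. Every minimizer has an entry at most $-1/(r-1)$ in this block. Otherwise, placing these classes at the vertices of a regular simplex with $r$ vertices would lower the loss. So every minimizer satisfies
$$\Delta\ge\frac1{r-1}-\frac1{K-1}>\frac1{2r}.$$

As $\pi\to\pi^0$, the functions $F_\pi$ converge uniformly on $\mathcal E$. By compactness, all minimizers have $\Delta>1/(2r)$ when the positive prior $\pi$ is close enough to $\pi^0$. Meanwhile $m\to r(1-(1-1/r)^n)$, which lies in $(0.6r,r)$ because $n\ge r$. For such priors, $1/(2r)\ge0.3/m$. ∎

### B.6 Proof of Theorem 3 and of (2)

Write $\Gamma_y=\Gamma_y([K])$ and $b_y=a_y/\Gamma_y$. Then

$$\partial_{yk}F_{\rm cc}=\beta x_{yk}(b_y+b_k).\tag{18}$$

*Part 1.* Relabel so that $a_1=a_2=ra_3=ra_4$. If $G_{12}=1$ or $G_{34}=1$, both claims hold, so assume otherwise.

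By uniqueness, $G$ is invariant under exchanging classes $1$ and $2$. Hence $b_1=b_2$ and $G(e_1-e_2)=(1-G_{12})(e_1-e_2)$. The matrix $\Omega$ of (F1) therefore annihilates $e_1-e_2$, so $\Omega_{11}=\Omega_{12}$. Likewise $b_3=b_4$ and $\Omega_{33}=\Omega_{34}$. The inequality $\Omega_{13}^2\le\Omega_{11}\Omega_{33}$ now becomes

$$G_{12}+G_{34}-2G_{13}\ge\tau\log\frac{(b_1+b_3)^2}{4b_1b_3}.$$

Exchanging the centers of classes $1$ and $3$ changes the loss by $(a_1-a_3)\log(\Gamma_3/\Gamma_1)$. This must be nonnegative, so $b_1/b_3\ge r$. The right side above is thus at least $D$. The left side is at most $4\Delta(G)$ and is strictly less than $4$. Both claims follow.

*Part 2.* Two applications of Jensen's inequality give
$$F_{\rm cc}(G)\ge\log\big(1+(K-1)e^{\beta(\bar c-1)}\big).$$
Let $s\in\{\pm1\}^K$ equal $1$ exactly on $H$, and let $G^t=(1-t)I+tss^\top\in\mathcal E$. Draw $y$ from $a$, and draw $k\ne y$ uniformly. Then $s_y=s_k$ with probability $(KP-1)/(K-1)\le P$. Concavity of the logarithm gives
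$$F_{\rm cc}(G^t)\le\log\big(1+(K-1)e^{-\beta}(Pe^{\beta t}+(1-P)e^{-\beta t})\big).$$
Now use $F_{\rm cc}(G)\le F_{\rm cc}(G^t)$.

If the complement vectors are free unit vectors, define $\bar c$ as the expected weighted mean of $z_i\cdot\hat z_k$ over anchors $i$ and their negative classes $k$. The lower bound still follows from (3). The minimum loss is still at most $\min F_{\rm cc}$, so the same conclusion holds.

*Part 3.* Let $\epsilon=100(\tau\lambda^2+1/K)$, which is at most $\frac12$ for large $K$. Consider symmetric off-diagonal arrays with entries in $[-\epsilon,\epsilon]$. If $\beta\le4\log K$, then
$$|\log(\Gamma_y/\Gamma_k)|\le2\beta\epsilon\le\lambda+K^{-1/2}.$$
If $\beta>4\log K$, then $1\le\Gamma_y\le1+1/K$. In both cases, the numbers $s_y=\log b_y$ lie in an interval of length $2\lambda+K^{-1/2}$. Put

$$\omega_y=\sqrt{b_y},\qquad N_{yk}=-\tau\log\cosh\frac{s_y-s_k}2.$$

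Then $b_y+b_k=2\omega_y\omega_ke^{-\beta N_{yk}}$. Also $\mu_\omega\le2/K$ and $\|N\|_{\max}\le\tau(\lambda^2+1/K)$.

The form $N$ is nonnegative on $\mathbf 1^\perp$. This is the classical infinite divisibility of Cauchy matrices (Bhatia, 2006). It follows from positive semidefiniteness of the kernels $\cos(r(s_y-s_k))$ and the identities

$$\log\cosh z=\sum_{j\ge0}\log\Big(1+\frac{4z^2}{(2j+1)^2\pi^2}\Big),\qquad\log(1+z^2)=2\int_0^\infty(1-\cos zr)\frac{e^{-r}}r\,dr,$$

where $\pi$ denotes the usual constant.

Lemma 1 therefore applies. Its minimizer has off-diagonal entries bounded in absolute value by $30\mu_\omega+4\|N\|_{\max}\le\epsilon$. We obtain a continuous map of the cube of arrays into itself. By (18) and (F1), its fixed point is $G^{\rm cc}$. Hence $\Delta\le\epsilon+1/(K-1)$.

*Equation (2).* We have $|m/|S|-1|=O(\varepsilon)$, with $\varepsilon$ evaluated at $s=|S|$. The proof of (15), applied to $n$ draws from $\pi$, gives $\mathbb E[\mathbf 1\{y\in S\}\varepsilon]=O(q_ym^{-1/2})$. Thus $|ma_y-q_y|=O(q_ym^{-1/2})$. ∎

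### B.7 Proof of Corollary 1

First, $m\to\infty$. If $\alpha>1$, this holds because $q_y\to1$ for every fixed $y$. If $\alpha\le1$, then $\pi_1\to0$ and $m\ge(1-e^{-1})\min(n,1/\pi_1)$. Theorem 1 now gives part 1.

If $n\pi_K\to\infty$, then $q_y\to1$ uniformly in $y$. By (2), $\lambda\to0$, and part 3 of Theorem 3 gives $\Delta\to0$.

Otherwise, pass to a subsequence on which $n\pi_K\to\gamma<\infty$. Consider the law of $y/K$ when $y$ is drawn from $a$. By (2), we may replace $a_y$ by $q_y/m$ in computing its limit. Since $n\pi_y=n\pi_K(K/y)^\alpha$, there are three cases.

- If $\gamma>0$, dominated convergence gives a limiting density proportional to $1-e^{-\gamma s^{-\alpha}}$ on $(0,1]$.
- If $\gamma=0$ and $\alpha<1$, the functions $q_{\lceil sK\rceil}/(n\pi_K)$ converge to $s^{-\alpha}$ and are bounded by it. The limiting density is proportional to $s^{-\alpha}$.
- If $\gamma=0$ and $\alpha\ge1$, the integrals of the same functions diverge by Fatou's lemma. They stay bounded on every interval $[s_0,1]$ with $s_0>0$. The limit is the point mass at zero.

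The two densities are strictly decreasing. So in all three cases there is $s_0\in(0,\frac12)$ such that $H=\{y:y\le s_0K\}$ satisfies $\liminf a(H)>\frac12$. Since

$$P=\tfrac12-2\big(a(H)-\tfrac12\big)\big(\tfrac12-|H|/K\big),$$

we get $\limsup P<\frac12$. Part 2 of Theorem 3, with a small fixed $t>0$, gives $\limsup\bar c<0$. As $\Delta\ge-\bar c-1/(K-1)$, the distortion stays away from zero along the subsequence. This proves part 2.

In the third case we can choose $H$ with $|H|=o(K)$ and $a(H)\to1$. Then $P\to0$, and $t=1$ gives $\bar c\to-1$. Some class $y=y(K)$ therefore has mean cosine to the other classes tending to $-1$. Taking $\zeta_K=-\bar z_y$ proves part 3.

For BCL, $a=\pi$, and the limiting laws are those of the two cases with $\gamma=0$. The same arguments prove part 4. ∎
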